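# The size of smallest unsatisfiable $k$-CNFs with few positive occurrences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu(k,p,q)$ be the least number of clauses in an unsatisfiable $k$-CNF in which every variable has at most $p$ positive and at most $q$ negative occurrences. For fixed $p$, such formulas first appear when $q$ is within a factor $2^{O(k)}$ of $Q=\max_j j^{k-j}$. We prove that for fixed $p$, fixed $t>1$ and $q=t^kQ$,
$$\mu(k,p,q)=q^{\log^*k+O(1)}.$$
For $p=1$, we determine $\ln\mu$ asymptotically whenever $q/Q$ is superpolynomial and subexponential in $k$, and we show that the minimum of $\mu(k,1,q)$ over all $q$ is exactly $\lfloor e\,k!\rfloor$. Zhang, Peitl and Szeider conjectured that $\mu(k,1,q)$ is attained by minimally unsatisfiable formulas of deficiency one. We disprove this for every $k\ge30$. We also show that the conjecture holds up to a factor $O(k^2)$ in $q$, and that a polynomial factor is necessary. Our general lower bound is algorithmic: in the two asymptotic ranges above, it shows that the inapproximability gap of MaxSAT is $\mu^{-1+o(1)}$.

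## 1 Introduction

A *$(k,p,q)$-formula* has exactly $k$ literals in each clause, and each of its variables has at most $p$ positive and at most $q$ negative occurrences. This refines the $(k,s)$-formulas of Tovey [13], where only the total number $s$ of occurrences is bounded. For $k\ge3$, satisfiability in either class becomes NP-hard as soon as the class contains one unsatisfiable formula [9, 14]. That formula is the gadget of the reduction, and its size governs the resulting inapproximability bound for MaxSAT [1].

Zhang, Peitl and Szeider [14] therefore asked for the size $\mu(k,p,q)$ of a smallest unsatisfiable $(k,p,q)$-formula. They determined it for $k=3$ by a computer-assisted proof and left $k\ge4$ open. They found that $\mu(3,1,q)$ is always attained in MU(1), the class of minimally unsatisfiable formulas with one more clause than variables. They conjectured the same for all $k\ge3$ and $q>f(k)$, where $f(k)<2^k$ is the largest $s$ such that all $(k,s)$-formulas are satisfiable.

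For general $k$, earlier work has concentrated on existence. Gebauer, Szabó and Tardos [5] proved $f(k)=(2/e+o(1))2^k/k$, using the tree construction of Gebauer [4]. They also indicate that size polynomial in $s$ suffices once $s$ exceeds $f(k)$ by a constant factor. Scheder and Zumstein [11, 12] studied unbalanced occurrences. They constructed unsatisfiable $(k,1,q)$-formulas with $q$ about $k!$, and they obtained satisfiability conditions by applying the Local Lemma to truncated clauses.

### Contribution

We bound $\mu(k,p,q)$ from above and below by products over one explicit integer sequence, and then analyze this sequence. Throughout,
$$Q=\max_{1\le j\le k}j^{k-j}=\Big((1+o(1))\frac{k}{e\ln k}\Big)^k .$$
For fixed $p$, the least $q$ with $\mu(k,p,q)<\infty$ lies between $2^{-O(k)}Q$ and $\lceil 3Q\rceil$.

**Smallest unsatisfiable formulas.** Table 1 lists our results on size. For fixed $p$, smallest formulas have size superpolynomial in $q$, even when $q$ exceeds the threshold by a factor $t^k$ with an arbitrarily large constant $t$. The last row extends the value $\mu(3,1,q)=16$ for $q\ge5$ from [14] to every $k$.

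| $p$ | $q$ | $\mu(k,p,q)$ | |
|---|---|---|---|
| fixed | $t^kQ$, with $1+\varepsilon\le t\le2\ln k$ and $\varepsilon>0$ fixed | $q^{\log^*k-\log^*t+O(1)}$ | Theorem 9 |
| $1$ | $e^\delta Q$, with $\delta/\ln k\to\infty$ and $\delta/k\to0$ | $q^{(1+o(1))(\pi\sqrt{k/(2\delta)}+\log^*k)}$ | Theorem 11 |
| $1$ | at most $k^{O(1)}Q$, with $k$ large | at least $\exp(k^{3/2})$ | Corollary 12 |
| $1$ | at least $\lfloor e(k-1)!\rfloor$ | exactly $\lfloor e\,k!\rfloor$ | Theorem 7 |

*Table 1: Number of clauses of a smallest unsatisfiable $(k,p,q)$-formula.*

**The MU(1) conjecture.** Let $\mu_1(k,1,q)$ be the least size of a $(k,1,q)$-formula in MU(1). For every $k\ge30$ we exhibit $q>f(k)$ with $\mu(k,1,q)<\mu_1(k,1,q)$, and we show that the ratio is unbounded (Theorem 16). On the other hand, $\mu_1(k,1,\kappa k^2q)\le\mu(k,1,q)$ always holds, with an absolute constant $\kappa$ (Theorem 17). The factor $\kappa k^2$ cannot be replaced by $k^{1/8}$.

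**MaxSAT.** A standard reduction turns an unsatisfiable formula of size $\mu$ into a hardness gap $\Omega(1/\mu)$. We prove a converse in the first row of Table 1 with $t$ fixed, and in the second row. There, a randomized algorithm falsifies only an expected fraction $\mu^{-1+o(1)}$ of the clauses (Theorem 13).

**Structure of the paper.** Section 2 fixes notation. Section 3 introduces the sequence and proves the general bounds, and Section 4 derives their asymptotics. Section 5 treats the conjecture and is independent of Section 4.

## 2 Preliminaries

We assume $k\ge3$, and asymptotic notation refers to $k\to\infty$. We allow real values of $q$. By $\log^*x$ we denote the number of applications of $\ln$ needed to bring $x$ down to at most $1$.

**CNF formulas.** A clause is a set of literals on distinct variables. A formula $F$ is a set of clauses, and its size is $|F|$. We write $P(C)$ and $N(C)$ for the sets of variables that occur positively and negatively in a clause $C$. The values $\mu$ and $\mu_1$ are $\infty$ if no suitable formula exists. Clearly $\mu(k,p,q)\le\mu(k,1,q)\le\mu_1(k,1,q)$, and all three are non-increasing in $q$.

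**Tree formulas.** Take a finite rooted tree with a variable $x_v$ for each non-root node $v$. A *tree formula* has one clause $C_v$ for each node $v$. The set $P(C_v)$ consists of the variables of the children of $v$. The set $N(C_v)$ consists of some of the variables on the path from the root to $v$, where $v$ is included.

A tree formula is unsatisfiable. Given an assignment, start at the root and move to a child with a true variable for as long as possible. The clause of the last node is falsified.

If $x_v\in N(C_v)$ for all non-root $v$, then the formula is in MU(1). Indeed, making exactly the variables on the path to a node $v$ true falsifies only $C_v$.

**Lemma 1.** *Every formula in* MU(1) *with at most one positive occurrence per variable is a tree formula.*

*Proof.* The formula consisting of the empty clause corresponds to a single node. Every other member of MU(1) arises from variable-disjoint $F_1,F_2\in\mathrm{MU}(1)$ and a new variable $x$, by adding $x$ to at least one clause of $F_1$ and $\bar x$ to at least one clause of $F_2$ [2, 7]. Here $x$ is added to exactly one clause $C_v$. By induction $F_1$ and $F_2$ are tree formulas. Make the root of the tree of $F_2$ a child of $v$, with variable $x$. ∎

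Let $T_k$ be the tree formula in which every node of depth $a$ has $k-a$ children and uses all $a$ variables of its path (cf. [11]). Its size $\tau_k$ satisfies $\tau_0=1$ and $\tau_k=1+k\tau_{k-1}$. Hence, for $k\ge1$,
$$\tau_k=\sum_{i=0}^k\frac{k!}{i!}=\lfloor e\,k!\rfloor .$$
The formula $T_k$ is a $(k,1,\tau_{k-1})$-formula in MU(1).

**The Local Lemma.** Consider finitely many independent random variables and a finite family of *bad* events determined by them. For any event $A$ determined by these variables, let $\Gamma(A)$ be the set of bad events that share a variable with $A$.

**Lemma 2** (Moser and Tardos [10]; Haeupler, Saha and Srinivasan [6]). *Suppose that numbers $z(E)\in(0,1)$ satisfy $\Pr(E)\le z(E)\prod_{E'\in\Gamma(E)}(1-z(E'))$ for all bad $E$. Then the resampling algorithm finds an outcome avoiding all bad events, after at most $\sum_Ez(E)/(1-z(E))$ resamplings in expectation. Any event $A$ holds for its output with probability at most $\Pr(A)\prod_{E\in\Gamma(A)}(1-z(E))^{-1}$.*

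## 3 Basic bounds

### 3.1 A greedy sequence

In a tree formula of width $k$, a node with $j$ children needs $k-j$ negative literals from its path. The branching must go down from $k$ to $0$ without overloading the variables on the path. The following sequence lowers it as early as possible.

Fix a real $D\ge1$. We define $b_0,b_1,\dots$, writing $W(a,r)=b_{a-1}b_{a-2}\cdots b_{a-r}$, with $W(a,r)=1$ for $r\le0$. Put $b_0=k$. If $b_a=j\ge1$, put
$$b_{a+1}=\begin{cases}j-1&\text{if }W(a+1,k-j)\le D,\\ j&\text{otherwise.}\end{cases}$$
Since $b_a\ge k-a$, these products are defined. Note that $b_1=k-1$. The sequence ends at the index $L$ with $b_L=0$, and $L=\infty$ if there is no such index. We call it the *greedy sequence for $D$*, and we put $B(D)=\prod_{a<L}b_a$.

**Lemma 3.**

1. *$W(a,k-b_a-1)\le D$ for all $a$.*
2. *If $b_a\ge1$ and $b_a>k-a$, then $W(a,k-b_a)>D$.*
3. *A term $1$ is followed by $0$. If $D\ge Q$, then $L<\infty$.*

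*Proof.* We prove parts 1 and 2 by induction on $a$; both are trivial for $a=0$.

If $b_a<b_{a-1}$, part 1 is the defining rule. Otherwise it follows from the previous index, because the sequence is non-increasing.

If $b_a=b_{a-1}$, part 2 is the defining rule. Otherwise $b_{a-1}>k-(a-1)$, and so $W(a,k-b_a)=b_{a-1}W(a-1,k-b_{a-1})>D$.

For part 3, if $b_a=1$, then $W(a+1,k-1)=W(a,k-2)\le D$. If the sequence stays at $j$ forever, then $j^{k-j}>D$. ∎

The next lemma will let us pass from trees to arbitrary formulas.

**Lemma 4.** *Let $c_0,\dots,c_m$ be non-negative integers with $c_a\ge k-a$. Suppose that whenever $c_a\le k-2$, some $k-c_a-1$ of the terms $c_0,\dots,c_{a-1}$ have product at most $D$. Then $c_a\ge b_a$ for all $a\le\min(m,L)$.*

*Proof.* Let $a$ be the first index with $c_a<b_a$. Then $b_a\ge1$ and $b_a>k-a$. In particular $a\ge1$, so $c_a\le k-2$. We have $k-c_a-1\ge k-b_a$, and $c_i\ge b_i\ge1$ for $i<a$. Hence any $k-c_a-1$ earlier terms have product at least $W(a,k-b_a)>D$, a contradiction. ∎

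### 3.2 The upper bound

As in [4], we let each clause use the nearest variables on its path.

**Theorem 5.** *If the greedy sequence for $D$ is finite, then $\mu_1(k,1,3D)<3B(D)$.*

*Proof.* Take the tree in which every node of depth $a$ has $b_a$ children. For such a node $v$, let $N(C_v)$ consist of the last $k-b_a$ variables on the path to $v$. This gives a $k$-CNF in MU(1).

By Lemma 3(3), the number of nodes at least doubles from each level to the next, except at the last step. There are $B(D)$ leaves, so there are fewer than $3B(D)$ clauses.

The variable of a node of depth $i$ occurs negatively in the clauses of its descendants at the depths $a\ge i$ with $a-i<k-b_a$. At such a depth it has $W(a,a-i)\le D$ descendants, by Lemma 3(1). These numbers also at least double at each step but the last, so their sum is less than $3D$. ∎

### 3.3 The lower bound

Let $1\le p<k$ and $q\ge1$. Using the greedy sequence for $D=e(k+1)p^{k-1}q$, define
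$$R(k,p,q)=\prod_{a:\;b_a>p}\frac{k\,b_a}{(k+1)\,p}.$$
Every factor is at least $\frac{k(p+1)}{(k+1)p}>1$, so $R=\infty$ if there are infinitely many factors.

**Theorem 6.** *For fixed $k$, $p<k$ and $q$, there is a randomized algorithm, running in expected polynomial time, that falsifies an expected fraction of at most $1/R(k,p,q)$ of the clauses of any $(k,p,q)$-formula. In particular, $\mu(k,p,q)\ge R(k,p,q)$.*

*Proof.* Let $F$ be a $(k,p,q)$-formula. Call a clause $A$ *active* if $|P(A)|>p$. Each active clause independently chooses a uniformly random variable $\omega(A)\in P(A)$.

*Bad events.* Let $C$ be a clause with $N(C)\ne\emptyset$. Let $\sigma$ be an injective map from $N(C)$ to the active clauses with $x\in P(\sigma(x))$ for all $x$. Let $E(C,\sigma)$ be the event that $\omega(\sigma(x))=x$ for all $x\in N(C)$. Declare this event bad if
$$\prod_{x\in N(C)\setminus\{y\}}|P(\sigma(x))|>D\qquad\text{for every }y\in N(C).$$

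Consider the bad events that depend on $\omega(A)$, for a given active $A$. To specify one, we choose the variable $y\in P(A)$ with $\sigma(y)=A$, one of at most $q$ clauses $C$ containing $\bar y$, and the rest of $\sigma$ in at most $p^{k-1}$ ways. Each such event has probability less than $1/(|P(A)|D)$. Their probabilities therefore sum to at most $qp^{k-1}/D=1/(e(k+1))$.

Put $z(E)=e\Pr(E)$. For a set $S$ of active clauses, the product of $1-z(E)$ over the bad events depending on $S$ is at least $(1+1/k)^{-|S|}$. This is at least $1/e$ when $|S|\le k$, so Lemma 2 applies.

From now on, $\omega$ is the output of the resampling algorithm. No bad event occurs. Moreover, for distinct active clauses $A_0,\dots,A_{m-1}$ and any variables $x_0,\dots,x_{m-1}$,
$$\Pr\big(\omega(A_a)=x_a\text{ for all }a<m\big)\le\prod_{a<m}\frac{1+1/k}{|P(A_a)|}.\tag{1}$$

*The assignment.* Start with all variables false. While some active clause $A$ is falsified, *fire* it by making $\omega(A)$ true. Each clause fires at most once, and each true variable is set by exactly one clause. At the end, all active clauses are satisfied. It remains to show that each inactive clause $C$ is falsified with probability at most $1/R$.

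*Derivations.* Fix an order of the variables, and build a map $\sigma$ from the empty map as follows. As long as
$$N(C)\cup\bigcup_{x\in\operatorname{dom}\sigma}N(\sigma(x))$$
contains a variable outside $\operatorname{dom}\sigma$, take the first such variable and map it to an active clause that contains it positively. Abort if there is no such clause. Call the maps obtainable on completion the *derivations* of $C$. There are at most $p$ options at each step, so Kraft's inequality gives
$$\sum_\sigma p^{-|\operatorname{dom}\sigma|}\le1,\tag{2}$$
where the sum is over all derivations of $C$.

Let $M$ be the number of indices with $b_a>p$. Call a derivation *admissible* if it is injective and its domain can be ordered as $x_0,\dots,x_{m-1}$ with $m\ge M$ and $|P(\sigma(x_a))|\ge b_a$ for all $a<M$.

Suppose that $C$ is falsified at the end. The map sending each true variable to the clause that set it restricts to an injective derivation $\sigma$ of $C$, with $\omega(\sigma(x))=x$ on its domain. We claim that $\sigma$ is admissible.

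List its domain as $x_0,\dots,x_{m-1}$ in the order in which the variables became true. Put $C_a=\sigma(x_a)$, $C_m=C$ and $c_a=|P(C_a)|$. Then $N(C_a)\subseteq\{x_0,\dots,x_{a-1}\}$, so $c_a\ge k-a$. If $c_a\le k-2$, the event $E(C_a,\sigma|_{N(C_a)})$ occurs and hence is not bad. So some $k-c_a-1$ of the terms $c_0,\dots,c_{a-1}$ have product at most $D$. Lemma 4 gives $c_a\ge b_a$ for all $a\le\min(m,L)$. Since $c_m\le p$, it follows that $m\ge M$, and the claim is proved.

*The probability.* Every active $A$ satisfies $(1+1/k)p/|P(A)|\le1$. Thus, by (1), a given admissible derivation with $m$ variables agrees with $\omega$ with probability at most
$$p^{-m}\prod_{a<m}\frac{(1+1/k)p}{|P(\sigma(x_a))|}\le p^{-m}\prod_{a<M}\frac{(1+1/k)p}{b_a}=\frac{p^{-m}}R .$$
By (2), the clause $C$ is falsified with probability at most $1/R$.

Finally, if $F$ is unsatisfiable, some clause is always falsified, so $|F|\ge R$. ∎

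### 3.4 The exact minimum for $p=1$

Without resampling, the same process gives an exact result.

**Theorem 7.** *For all $q$ we have $\mu(k,1,q)\ge\lfloor e\,k!\rfloor$, with equality if and only if $q\ge\lfloor e\,(k-1)!\rfloor$.*

*Proof.* Let $F$ be an unsatisfiable $(k,1,q)$-formula. Let every clause $A$ with $P(A)\ne\emptyset$ choose $\omega(A)\in P(A)$ uniformly and independently, and fire these clauses as above. Say that $C$ is *reached* if all variables of $N(C)$ are true at the end.

Write $C_x$ for the clause that contains $x$ positively. For a clause $C$ that is reached with positive probability, let $X(C)$ be the smallest set that contains $N(C)$ and contains $N(C_x)$ for each of its elements $x$. Put $w(C)=\prod_{x\in X(C)}|P(C_x)|$. If $C$ is reached, then $\omega(C_x)=x$ for all $x\in X(C)$; in particular these clauses $C_x$ are distinct. So $C$ is reached with probability at most $1/w(C)$, and
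$$|F|\ge\mathbb E\sum_{C\text{ reached}}w(C).\tag{3}$$

For a reached $C$, list $X(C)$ as $x_0,\dots,x_{m-1}$ in the order of becoming true, and put $C_a=C_{x_a}$. Then $|P(C_a)|\ge\max(1,k-a)$ and $m\ge k-|P(C)|$. Hence every reached clause satisfies $w(C)\ge k!/|P(C)|!$.

Now let $C$ be a clause falsified at the end. Then $P(C)=\emptyset$ and $m\ge k$. The clauses $C_0,\dots,C_{k-1},C$ are distinct and reached. Put $j_i=|P(C_{k-i})|\ge i$ for $1\le i\le k$. The sum of $w$ over these clauses is at least
$$k!\Big(\prod_{i=1}^k\frac{j_i}i+\sum_{i=1}^k\frac1{j_i!}\Big)\ge k!\Big(1+\sum_{i=1}^k\Big(\frac{j_i}i-1+\frac1{j_i!}\Big)\Big).$$
The $i$th summand on the right equals $1/i!$ if $j_i=i$, and it exceeds $1/i$ otherwise. So (3) gives $|F|\ge\tau_k$.

Suppose $|F|=\tau_k$. Then every clause is reached in some run. In every run, $j_i=i$ for all $i$, and only $C_0,\dots,C_{k-1},C$ are reached. Hence $m=k$, the clause $C_0$ has no negative literal, and the other reached clauses all contain $\bar x_0$. A clause without negative literals is always reached, so $C_0$ is the same in all runs. Thus each of the other $k\tau_{k-1}$ clauses contains the negation of one of the $k$ variables of $C_0$, which gives $q\ge\tau_{k-1}$.

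Conversely, for $q\ge\tau_{k-1}$ the formula $T_k$ attains the bound. ∎

## 4 Asymptotic size

Put $K=\ln k$ and $h(j)=(k-j)\ln j$ for real $j\in[1,k]$. Then $h''(j)=-(k+j)/j^2$, and $h$ has its maximum at the point $J$ with $k/J=1+\ln J$. Consequently,
$$J=(1+o(1))\frac kK,\qquad \ln Q=h(J)-o(1)=k\,(K-\ln K-1+o(1)).\tag{4}$$

If $D<Q$, the greedy sequence never gets below an integer that maximizes $h$, and such an integer is within $1$ of $J$. So, for fixed $p$ and large $k$, Theorems 5 and 6 show that $\mu(k,p,q)$ is finite for $q\ge3Q$ and infinite for $q<Q/(e(k+1)p^{k-1})$.

To estimate the size, we need the length of the greedy sequence. We will use the following consequence of Lemma 3(2):
$$(k-b_{a+k})\ln b_a>\ln D\qquad\text{whenever }a+k<L.\tag{5}$$
Put $\Delta(j)=\ln D-h(j)$. For $D\ge Q$, inequality (5) implies
$$b_a-b_{a+k}>\Delta(b_a)/K\qquad\text{whenever }a+k<L.\tag{6}$$

### 4.1 Exponential margins

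Write $u_a=b_aK/k$. While $u_a$ is large, every $k$ steps replace it roughly by its logarithm.

**Lemma 8.** *Let $k$ be large and $1\le t\le k$.*

1. *If $D\le t^kQ$, then at least $(\log^*k-\log^*t-O(1))k$ indices satisfy $u_a\ge2$.*
2. *If $D\ge Q$, then at most $(\log^*k-\log^*t+O(1))k$ indices satisfy $u_a>4\max(\ln t,e^4)$.*
3. *If $D\ge t^kQ$ and $t\ge1+\varepsilon$ for a fixed $\varepsilon>0$, then $L\le(\log^*k-\log^*t+O(1))k$.*

*Proof.* Put $Y_0=K$ and $Y_{s+1}=\ln Y_s$.

*Part 1.* Let $U_s=\sqrt{Y_s}$, and let $n_s$ be the number of indices with $u_a\ge U_s$. Consider the $s\ge0$ with $Y_{s+1}\ge(2+\ln t)^2$. There are at least $\log^*k-\log^*t-O(1)$ of them, and we may assume that $n_{s+1}$ is finite for each.

For such an $s$, put $a=n_{s+1}$ and $j=b_a<U_{s+1}k/K$. The $k-j-1$ terms before $b_a$ are all at least $k/K$. At least
$$d=k-j-1-(n_{s+1}-n_s)$$
of them are at least $U_sk/K$. Lemma 3(1) and (4) give
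$$(k-j-1)(K-\ln K)+d\ln U_s\le k(K-\ln K+\ln t).$$
Hence $d\ln U_s\le k\ln t+(j+1)K\le2kU_{s+1}$. Since $\ln U_s=U_{s+1}^2/2$, we get $d\le4k/U_{s+1}$. Also $j+1\le2k/U_{s+1}$, because $U_{s+1}^2\le K$. Therefore
$$n_{s+1}-n_s\ge k\,(1-6/U_{s+1}).$$
In our range $U_s\ge2U_{s+1}\ge4$, so the numbers $1/U_{s+1}$ sum to at most $1$. Summing over $s$ proves part 1.

*Part 2.* We show by induction that $u_{sk}\le4Y_s$ as long as $Y_s\ge4$ and $sk<L$. This holds for $s=0$. For the step from $s$ to $s+1$, put $j=4Y_sk/K\ge b_{sk}$. We have $\ln j\ge K/2$ and $\ln D\ge k(K-\ln K-2)$. So (5) yields
$$b_{(s+1)k}<\frac{k\ln j-\ln D}{\ln j}\le\frac{2k}K\big(\ln(4Y_s)+2\big)\le\frac{4Y_{s+1}k}K .$$
Now take the least $s$ with $Y_s\le\max(\ln t,e^4)$. It satisfies $Y_s\ge4$ and $s\le\log^*k-\log^*t+O(1)$, which proves part 2.

*Part 3.* Here $\Delta(b_a)\ge k\ln t$ for all $a<L$. By (6), $u_a$ decreases by more than $\ln t$ in every $k$ steps. So only $O(k)$ indices follow those counted in part 2. ∎

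**Theorem 9.** *Fix $p\ge1$ and $\varepsilon>0$. Uniformly for $q=t^kQ$ with $1+\varepsilon\le t\le2\ln k$,*
$$\mu(k,p,q)=q^{\log^*k-\log^*t+O(1)} .$$
*The same estimate holds for $R(k,p,q)$ and for $\mu_1(k,1,q)$.*

*Proof.* For large $k$, Theorems 5 and 6 give
$$R(k,p,q)\le\mu(k,p,q)\le\mu_1(k,1,q)<3B(q/3).\tag{7}$$
Put $\ell=\log^*k-\log^*t$. Since $q/3\ge(\sqrt t\,)^kQ$, Lemma 8(3) gives $\ln B(q/3)\le(\ell+O(1))kK$.

Since $e(k+1)p^{k-1}q\le(2pt)^kQ$, Lemma 8(1) shows that at least $(\ell-O(1))k$ factors of $R$ are at least $k/(pK)$. All other factors exceed $1$. As $\ell\ln K=o(K)$, we get $\ln R\ge(\ell-O(1))kK$.

Finally, $\ln q=kK+O(k\ln K)$ by (4), so we may replace $kK$ by $\ln q$ in both bounds. ∎

### 4.2 Subexponential margins

When $D$ is closer to $Q$, the sequence slows down as it passes $J$. This adds a second term to its length.

**Lemma 10.** *Let $D=e^{\theta k}Q$, where $\theta\to0$ and $\theta k/K\to\infty$. Then both $L$ and the number of indices with $b_a\ge J/2$ are*
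$$(1+o(1))\Big(\frac\pi{\sqrt{2\theta}}+\log^*k\Big)k .$$

*Proof.* Write $y_a=b_a/J-1$, and fix a large constant $V$. Call an index $a$ *central* if $|y_a|\le V\sqrt\theta$.

*Non-central indices.* By Lemma 8(1) with $t=e$, at least $(\log^*k-O(1))k$ indices satisfy $y_a\ge1/2$. By Lemma 8(2) with $t=1$, at most $(\log^*k+O(1))k$ indices satisfy $b_a>220J$.

For $1\le b_a\le220J$, Taylor's theorem gives $\Delta(b_a)=\Omega(ky_a^2)$. By (6), we then have $y_a-y_{a+k}\ge\eta y_a^2$ whenever $a+k<L$, with an absolute constant $\eta>0$. Hence, in every $k$ steps, $1/|y_a|$ increases by at least $\eta$ while $y_a$ stays positive, and decreases by at least $\eta/(1+\eta)$ once $y_a$ is negative. So the number of non-central indices with $b_a\le220J$ is $O(k/(V\sqrt\theta)+k)$, with an absolute implied constant.

*Central indices.* For $j=J(1+v\sqrt\theta)$ with $|v|\le V$, Taylor's theorem and (4) give
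$$\Delta(j)=(1+o(1))\,\theta k\,(1+v^2/2).\tag{8}$$
Partition $[-V,V]$ into intervals of a fixed length $\gamma$. Let $I$ be the set of integers $j$ whose $v$ lies in one given interval, so that $|I|=(1+o(1))\gamma\sqrt\theta J$. The indices with $b_a\in I$ form an interval $[\alpha,\beta]$. Let $n_I$ be their number.

For $a\in[\alpha,\beta]$, put $S_a=\ln W(a,k-b_a)-h(b_a)$. By Lemma 3,
$$S_a\le\Delta(b_a)+K,\qquad\text{and}\qquad S_a>\Delta(b_a)\ \text{ if }a\ge k.\tag{9}$$
Call an index $d$ a *drop* if $b_{d+1}=b_d-1$. Telescoping each term of $S_a=\sum_{i=1}^{k-b_a}\ln(b_{a-i}/b_a)$ gives
$$S_a=\sum_{\text{drops }d<a}\ln\frac{b_d}{b_{d+1}}\cdot\max\big(0,\;k-b_a-(a-d)+1\big).$$

There are $|I|-1$ drops in $[\alpha,\beta-1]$. For each of them the logarithm is $(1+o(1))/J$, and $b_a=o(k)$ on $[\alpha,\beta]$. So each contributes at most $(1+o(1))k^2/(2J)$ to $\sum_{a=\alpha}^\beta S_a$, with asymptotic equality if $d\le\beta-k$. Drops before $\alpha$ contribute nothing to $S_a$ for $a\ge\alpha+k$. Summing the second inequality of (9) over $[\alpha+k,\beta]$ gives
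$$(n_I-k)\min_I\Delta\le(1+o(1))\frac{|I|k^2}{2J}.\tag{10}$$

A drop $d\in[\alpha,\beta-1]$ with $d>\beta-k$ contributes at least $k/(3J)$ to $S_a$ for $a=\beta$ or for $a=\beta-\lceil k/2\rceil$. This $a$ exceeds $d$, so it lies in $[\alpha,\beta]$, where $S_a=O(\theta k)$ by (8) and (9). Hence there are only $O(\theta J)=o(|I|)$ such drops. Summing the first inequality of (9) over $[\alpha,\beta]$ now gives
$$n_I\big(\max_I\Delta+K\big)\ge(1-o(1))\frac{|I|k^2}{2J}.\tag{11}$$

We have $K=o(\theta k)$ and $k=o(k/\sqrt\theta)$. By (8), (10) and (11), the number of central indices, divided by $k/\sqrt\theta$, lies up to $o(1)$ between the lower and upper Riemann sums of mesh $\gamma$ for
$$\frac12\int_{-V}^V\frac{dv}{1+v^2/2}.$$
Letting $\gamma\to0$ and then $V\to\infty$ gives the constant $\pi/\sqrt2$. Together with the count of non-central indices, this proves the lemma. ∎

**Theorem 11.** *Let $q=e^\delta Q$, where $\delta/\ln k\to\infty$ and $\delta/k\to0$. Then*
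$$\ln\mu(k,1,q)=(1+o(1))\Big(\pi\sqrt{\frac k{2\delta}}+\log^*k\Big)k\ln k .$$
*The same estimate holds for $R(k,1,q)$ and for $\mu_1(k,1,q)$.*

*Proof.* Use (7) with $p=1$. Both $D=q/3$ and $D=e(k+1)q$ satisfy the hypothesis of Lemma 10, with $\theta=(1+o(1))\delta/k$. Every factor of $B(q/3)$ is at most $k$. Every term $b_a\ge J/2$ contributes a factor $k^{1-o(1)}$ to $R$, and the other factors of $R$ exceed $1$. ∎

Taking $\delta=(\ln k)^{3/2}$ and using monotonicity in $q$ gives the following bound. It applies in particular at the least $q$ for which an unsatisfiable formula exists.

**Corollary 12.** *If $q\le k^{O(1)}Q$ and $k$ is large, every unsatisfiable $(k,1,q)$-formula has at least $\exp(k^{3/2})$ clauses.*

### 4.3 Consequences for MaxSAT

The first part of the next theorem follows the known reductions [1, 9, 14]. The second part shows that they are close to optimal in our ranges. Running times refer to fixed $k,p,q$.

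**Theorem 13.** *Let $q\ge2$ and $\mu=\mu(k,p,q)<\infty$.*

1. *It is NP-hard to distinguish satisfiable $(k,p,q)$-formulas from those in which every assignment falsifies at least a fraction $\kappa/\mu$ of the clauses. Here $\kappa>0$ is an absolute constant.*
2. *In the setting of Theorem 9 with $t$ fixed, and in the setting of Theorem 11, a randomized algorithm with expected polynomial running time falsifies an expected fraction of at most $\mu^{-1+o(1)}$ of the clauses of any $(k,p,q)$-formula.*

*Proof.* In both settings $R=\mu^{1-o(1)}$, so part 2 follows from Theorem 6.

For part 1, consider 3-CNFs with $m$ clauses and exactly five occurrences per variable. For an absolute $\eta>0$, it is NP-hard to distinguish the satisfiable ones from those in which every assignment falsifies at least $\eta m$ clauses [3]. Replace each literal occurrence by the negation of a new variable. For each old variable, link the five new literals that stand for it by a cycle of implications. This gives $4m$ clauses, in which each variable occurs once positively and twice negatively. Satisfiability is preserved, and an assignment falsifying $v$ new clauses yields one falsifying at most $5v$ old clauses.

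Let $H$ be a smallest unsatisfiable $(k,p,q)$-formula; it is minimally unsatisfiable. Replace each of the $4m$ clauses $C$ by a fresh copy of $H$ in which $|C|$ literals of one clause are replaced by the literals of $C$. An assignment extends to a satisfying assignment of this copy exactly if it satisfies $C$. The result is a $(k,p,q)$-formula with $4m\mu$ clauses, and $\kappa=\eta/20$ works. ∎

## 5 Smaller formulas outside MU(1)

A tree formula of size close to $\tau_k$ must use the $k$ variables at its root very often. We quantify this, and then spread these occurrences over several positive clauses at little cost in size.

**Lemma 14.**

1. *$\mu_1(k,1,q)\ge2\tau_k-1-kq$.*
2. *If $0\le m<k$ and $q\le(k-1)!/(2\,m!)$, then $\mu_1(k,1,q)\ge(m+1)\,k!/2$.*

*Proof.* Let $F\in\mathrm{MU}(1)$ be a $(k,1,q)$-formula, with its tree from Lemma 1. A node of depth $a$ has at least $k-a$ children. Call it *tight* if it has exactly $k-a$. The root is tight. The clause of any other tight node uses its entire path, so it contains the negated variable of one of the $k$ children of the root. Hence there are at most $kq$ tight non-root nodes.

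For part 1, count tight nodes twice and all other nodes once. We claim that the subtree of a node of depth $k-i$ has count at least $2\tau_i$. For $i=0$, the node is tight or has a child. For $i\ge1$, induction gives at least $2+2i\tau_{i-1}=2\tau_i$ for a tight node, and at least $1+2(i+1)\tau_{i-1}\ge2\tau_i$ for any other node. At the root this yields $|F|+1+kq\ge2\tau_k$.

For part 2, walk from the root to a leaf, always moving to a uniformly random child. A given node of depth between $k-m$ and $k$ is visited with probability at most $m!/k!$. So with probability at least $1/2$, the walk meets no tight node at these depths. In that case its nodes at these depths have at least $m+1,m,\dots,1$ children, respectively. It then ends in a leaf whose probability is at most
$$\frac{m!}{k!}\cdot\frac1{(m+1)!}=\frac1{(m+1)\,k!}.$$
Thus there are at least $(m+1)\,k!/2$ leaves. ∎

**Lemma 15.** *Let $1\le r<k$. Let $G$ be an unsatisfiable $r$-CNF with $n$ variables and exactly $2^r$ clauses, in which every literal occurs at most $d$ times. Then*
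$$\mu\big(k,1,\;d\lceil k/2\rceil^{r-1}\tau_{k-r}\big)\le n+k^r\tau_{k-r}.$$

*Proof.* For each variable $v$ of $G$, take a positive clause on $k$ new variables. Split these variables into sets $H_v$ and $H_{\bar v}$, each of size at most $\lceil k/2\rceil$. For each clause $\{\ell_1,\dots,\ell_r\}\in G$ and each tuple $(y_1,\dots,y_r)\in H_{\ell_1}\times\dots\times H_{\ell_r}$, take a fresh copy of $T_{k-r}$ and add $\bar y_1,\dots,\bar y_r$ to all its clauses. The resulting $k$-CNF obeys the stated occurrence bounds.

A selection of one variable from each of the $n$ positive clauses defines an assignment for $G$: the literal $\ell$ is false if a variable of $H_\ell$ is selected. Since $G$ is unsatisfiable and has $2^r$ clauses, this assignment falsifies exactly one clause. So each selection contains exactly one of our tuples. Each tuple lies in $k^{n-r}$ of the $k^n$ selections. Hence there are $k^r$ tuples, which gives the bound on the size.

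An assignment that satisfies the $n$ positive clauses admits a selection of true variables. It then falsifies a clause in the corresponding copy of $T_{k-r}$. ∎

The smallest case that we use is $\mu(3,3,3)=8$, found in [14]. Explicitly, let $G_1$ consist of $\{x,y,z\}$, $\{\bar x,\bar y,\bar z\}$, and the six clauses obtained by adding either $w$ or $\bar w$ to one of
$$\{\bar x,y\},\qquad\{\bar y,z\},\qquad\{\bar z,x\}.$$
The last six clauses force $x=y=z$, so $G_1$ is unsatisfiable. Each literal occurs three times.

**Theorem 16.**

1. *Let $k\ge30$, or let $k\ge24$ be even. Then $q=3\lceil k/2\rceil^2\tau_{k-3}$ satisfies $q>f(k)$ and $\mu(k,1,q)<\mu_1(k,1,q)$.*
2. *For $q=\lfloor k^{-1/8}\tau_{k-1}/2\rfloor$ we have $\mu(k,1,q)=(1+o(1))\tau_k$, whereas*
$$\mu_1(k,1,q)=\Omega\Big(\frac{\ln k}{\ln\ln k}\Big)\tau_k\qquad\text{and}\qquad\mu_1(k,1,k^{1/8}q)\ge\frac{3\tau_k-1}2 .$$

*Proof.* In part 1, $q\ge(k-3)!\ge2^k>f(k)$. Lemma 15 applied to $G_1$ gives $\mu(k,1,q)\le4+k^3\tau_{k-3}$. Since $\tau_k=k^2+1+k(k-1)(k-2)\tau_{k-3}$, Lemma 14(1) yields
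$$\mu_1(k,1,q)-\mu(k,1,q)\ge k\tau_{k-3}\big(k^2-6k+4-3\lceil k/2\rceil^2\big)+2k^2-3 .$$
The bracket equals $(k^2-24k+16)/4$ for even $k$ and $(k^2-30k+13)/4$ for odd $k$. It is positive in the stated range.

For part 2 we compose $G_1$ with itself, as is commonly done with subcube partitions (see, e.g., [8]). We construct unsatisfiable $r$-CNFs $G_i$ with $r=3^i$, having $4^i$ variables, $2^r$ clauses, and $(3/4)^i2^{r-1}$ occurrences of each literal.

Given $G_i$, take a variable-disjoint copy of it for each variable $v$ of $G_1$. Split the clauses of this copy into two equal halves, labelled $v$ and $\bar v$. For each clause $\{\ell_1,\ell_2,\ell_3\}\in G_1$, put into $G_{i+1}$ all unions of one clause from each of the halves labelled $\ell_1,\ell_2,\ell_3$. This gives $8\cdot2^{3(r-1)}=2^{3r}$ clauses. Each old clause is used $3\cdot2^{2r-2}$ times, which gives the claimed number of occurrences.

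Any assignment falsifies a clause in each of the four copies. Declaring the labels of these four clauses false falsifies a clause of $G_1$. Hence $G_{i+1}$ is unsatisfiable.

Choose $i$ with $k^{0.49}/3<r\le k^{0.49}$. As $r^2=o(k)$, Lemma 15 gives an unsatisfiable formula with at most $(1+o(1))\tau_k$ clauses. The number of negative occurrences of each variable is at most
$$(3/4)^i(k+1)^{r-1}\tau_{k-r}\le(1+o(1))\,r^{-\log_3(4/3)}\,\tau_{k-1}=O(k^{-0.128})\,\tau_{k-1}.$$
This is less than $q$ for large $k$. With Theorem 7 we obtain $\mu(k,1,q)=(1+o(1))\tau_k$.

The first bound on $\mu_1$ follows from Lemma 14(2), with the largest $m$ such that $e\,m!\le k^{1/8}$. The second follows from Lemma 14(1). ∎

So the conjecture of [14] is false, and it remains false if the MU(1) formulas may have $k^{1/8}$ times as many negative occurrences. A larger polynomial factor makes it true for all parameters.

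**Theorem 17.** *There is an absolute constant $\kappa$ such that, for all $k\ge3$ and $q\ge1$,*
$$\mu_1(k,1,\kappa k^2q)\le\mu(k,1,q).$$

*Proof.* Take the greedy sequence for $D=e(k+1)q$. If it is infinite, all its terms are at least $2$, and $\mu(k,1,q)=\infty$ by Theorem 6. Otherwise,
$$\mu(k,1,q)\ge R=\prod_{a<L-1}\frac{k\,b_a}{k+1}.$$
Let $a_0$ be the last index with $b_{a_0}=k-a_0$, and put $j_0=b_{a_0}$. Lemma 3(1) gives $(k-1)!/j_0!\le D$.

If $j_0\le8$, then $\tau_{k-1}\le e\cdot8!\cdot D\le\kappa k^2q$ for a suitable $\kappa$. The claim then follows from the formula $T_k$ and Theorem 7.

Let $j_0\ge9$. Put $c_a=b_a$ for $a\le a_0$, and $c_a=b_a-1$ for $a_0<a\le L-1$. Then $c_a\ge k-a$, and $c_{L-1}$ is the only zero term. By Lemma 3(1), the $k-c_a-1$ terms immediately before $c_a$ have product at most $kD$. Lemma 4, applied with $kD$, shows that the greedy sequence for $kD$ is finite and that $B(kD)\le\prod_{a<L-1}c_a$. Hence
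$$\frac R{B(kD)}\ge\prod_{a<L-1}\frac k{k+1}\cdot\frac{b_a}{c_a}.$$

Since $b_{a_0+1}=j_0$, we can pick, for each $j\in\{2,\dots,j_0\}$, one index $a>a_0$ with $b_a=j$. Together with $0,\dots,a_0$ these are $k$ indices, and they contribute
$$j_0\Big(\frac k{k+1}\Big)^k\ge\frac9e>3$$
to the product. Every other index contributes at least $\frac k{k+1}\cdot\frac k{k-1}>1$. By Theorem 5,
$$\mu_1(k,1,3kD)<3B(kD)<R\le\mu(k,1,q).$$
Since $3kD=3ek(k+1)q$, the theorem follows. ∎

## 6 Conclusion

For fixed $p$, one greedy sequence controls both the construction of unsatisfiable $(k,p,q)$-formulas and the lower bound on their size. For $p=1$, trees give the right asymptotics for $\ln\mu$ in the range of Theorem 11, and the exact value for $q\ge\lfloor e(k-1)!\rfloor$. In general they are optimal up to a polynomial factor in $q$, and such a factor is needed.

Several questions remain open. The best exponent of $k$ in Theorem 17 lies between $1/8$ and $2$. The least $k$ for which the conjecture of [14] fails lies between $4$ and $24$. Our upper bounds do not reach the threshold itself, and we do not know whether the smallest size there is doubly exponential in $k$. Finally, Theorem 6 requires $p<k$, so larger $p$ calls for a different argument.
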